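# A barrier for fixed convex penalties in blind deconvolution with diverse inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown filter of length $L$ is convolved with $N\ge2$ unknown inputs from known $K$-dimensional subspaces. Counting unknowns suggests that $L\gtrsim K$ and $N\gtrsim1$ should suffice for recovery. We show that minimizing a fixed convex penalty of the lifted matrix cannot reach this scaling. For every real-valued convex penalty chosen before the subspace bases and the data are seen, there is an instance with a nearly flat filter and equal input energies whose exact recovery, with probability $1/2$, requires $L\gtrsim K^{1+1/N}$. This holds however the subspaces are designed, provided that each basis is randomly rotated. Gaussian bases require $L\gtrsim K^{1+1/(N-1)}$. In particular, $L=\mathcal O(K)$ forces $N\gtrsim\log L$. The barrier disappears when the program adapts to the data. With two Gaussian-coded inputs of comparable energy and a filter of bounded coherence, nuclear norm minimization on prefiltered outputs succeeds at $L=\mathcal O(K)$, whereas every fixed penalty needs $L\gtrsim K^2$ in the worst case.**

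## I. Introduction

Let $h\in\mathbb R^L$ be an impulse response, and suppose that we are given the circular convolutions
$$y_n=h*(C_nm_n),\qquad n\in[N].$$
The codes $C_n\in\mathbb R^{L\times K}$ are known. The filter $h$ and the messages $m_n\in\mathbb R^K$ are not. This is the situation of a receiver that must decode $N$ blocks sent through one unknown channel.

Stack the messages into $m\in\mathbb R^{KN}$. The data are then linear in $hm^{\mathrm T}$. Let $F$ be the unitary DFT, and write $\hat h=Fh$. For $X=[X_1,\dots,X_N]\in\mathbb R^{L\times KN}$, let $\hat X_{\ell,n}$ and $c_{\ell,n}$ be the $\ell$th rows of $FX_n$ and $FC_n$, viewed as vectors in $\mathbb C^K$. With
$$\mathcal A(X)_{\ell,n}=\sqrt L\,c_{\ell,n}^{\mathrm T}\hat X_{\ell,n},$$
we have $\{\hat y_n\}=\mathcal A(hm^{\mathrm T})$. Any convex function $R:\mathbb R^{L\times KN}\to\mathbb R$ gives a relaxation
$$\text{minimize } R(X)\quad\text{subject to}\quad \mathcal A(X)=\{\hat y_n\}. \tag{1}$$
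We say that (1) *recovers* $(h,m)$ when $hm^{\mathrm T}$ is its unique solution.

Following the lifting of [2], Ahmed, Cosse and Demanet [1] took $R$ to be the nuclear norm and the codes to be i.i.d. Gaussian. In terms of the coherences
$$\mu_h^2=L\frac{\|\hat h\|_\infty^2}{\|h\|^2},\qquad \mu_m^2=N\max_n\frac{\|m_n\|^2}{\|m\|^2},$$
they announced recovery when $L\gtrsim\mu_h^2K\log^6L$ and $N\gtrsim\mu_m^2\log^6L$. The long version [3] treats sparse filters with $N\gtrsim\log^2(LN)$. Cosse [4] treats general filters with $L\gtrsim\mu_h^2K^{3/2}$ and $N\gtrsim\mu_m^2K^{1/2}$, up to logarithms. Ling and Strohmer [5] obtain polylogarithmic guarantees for a least squares method.

There are only $L+KN$ unknowns for $LN$ equations. One may therefore hope that a better penalty, or better codes, would remove the logarithms from [1]. We show that the two changes together cannot. The obstruction is not a lack of information, as it is for the logarithm in matrix completion [6]. It comes from frequencies at which all $N$ inputs are weak, where a dual certificate is forced to be large.

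Earlier negative results concern the noise stability of the nuclear norm in blind deconvolution [7], combinations of norms for simultaneously structured signals [8], [9], and convex penalties in high-dimensional regression [10]. We know of no earlier bound for the present problem that covers all penalties or all subspaces.

Our first step, the comparison of a penalty with the convex hull of a set of signals, is the principle behind atomic norms [11], [12]. What is specific here is the set of signals. It consists of incoherent matrices, yet its hull has controlled curvature along the filter wherever this is needed. To handle arbitrary codes, we then show that a certificate for one message limits the number of weak frequencies of every nearby message.

## II. Main Results

Call a random family of codes *rotation invariant* if $(C_1Q_1,\dots,C_NQ_N)$ has the same law for all orthogonal $K\times K$ matrices $Q_1,\dots,Q_N$. Gaussian codes have this property. So does any deterministic family once each basis is given an independent uniform rotation. The subspaces themselves are therefore unrestricted. Set
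$$\Delta_j(L,K)=21\exp\Big(-\sqrt{L\,(\gamma K/L)^j}\Big),\qquad \gamma=10^{-5}.$$

**Theorem 1.** *Let $L\ge K\ge4$, $N\ge2$ and $s_1,\dots,s_N>0$. For every convex $R:\mathbb R^{L\times KN}\to\mathbb R$ there is a pair $(h,m)$ with*
$$\max_\ell|\hat h(\ell)|\le e^{1/4}\min_\ell|\hat h(\ell)|,\qquad \|m_n\|=s_n,$$
*such that the probability that (1) recovers $(h,m)$ is*

*(a) at most $\Delta_{N+1}(L,K)$, for every rotation invariant family of codes;*

*(b) at most $\Delta_N(L,K)$, for i.i.d. Gaussian codes.*

The filter has $\mu_h^2<2$, and equal $s_n$ give $\mu_m=1$. The penalty need not be a norm, symmetric, or efficiently computable. It may be tuned to the dimensions, the energies and the law of the codes, but not to the realized codes or to the outputs.

A success probability of $1/2$ forces $L(\gamma K/L)^j\le14$. Hence, with absolute constants,
$$L\gtrsim K^{1+1/N}\ \text{ in case (a)},\qquad L\gtrsim K^{1+1/(N-1)}\ \text{ in case (b)}.$$
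Read as a bound on the number of inputs, case (a) says that
$$N+1\ \ge\ \frac{\log(L/14)}{\log(L/\gamma K)}. \tag{2}$$
Thus $L=\mathcal O(K)$ requires $N\gtrsim\log L$. At the length $L\asymp K\log^6L$ used in [1], it is still necessary that $N\gtrsim\log L/\log\log L$.

If the penalty does not favor any message direction, the codes need not be random at all.

**Corollary 1.** *In the setting of Theorem 1, fix arbitrary deterministic codes. Let $R$, which may depend on them, be invariant under all maps $X_n\mapsto X_nQ_n$ with $Q_n$ orthogonal. Then there is a filter as in Theorem 1 for which (1) recovers at most a fraction $\Delta_{N+1}(L,K)$ of the messages with $\|m_n\|=s_n$, under the uniform measure.*

For larger coherences, $L/\mu_h^2$ and $N/\mu_m^2$ take over the roles of $L$ and $N$.

**Corollary 2.** *Let $4\le K\le L'\le L$ and $2\le N'\le N$ be integers. For every real-valued convex $R$ there is a pair with $\mu_h^2\le4L/L'$ and $\mu_m^2=N/N'$ for which (a) and (b) hold with $(L',N')$ in place of $(L,N)$.*

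Finally, the restriction to programs that do not adapt to the outputs is essential. For $N=2$, define a real prefilter $\omega$ by
$$\hat\omega(\ell)=\big(|\hat y_1(\ell)|^2+|\hat y_2(\ell)|^2\big)^{1/2},$$
except that $\hat\omega(\ell)=0$ when $2\ell\equiv0 \pmod L$.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $N=2$, let the codes be i.i.d. Gaussian, and fix $h\ne0$ and $m$ with $\frac12\le\|m_1\|/\|m_2\|\le2$. If $L\ge C\mu_h^4K$, then with probability at least $1-Ce^{-cL/\mu_h^4}$, nuclear norm minimization on the data $\omega*y_1,\ \omega*y_2$ has the unique solution $(\omega*h)m^{\mathrm T}$. This determines $h$ and $m$ up to scale.*

For $N=2$ and $s_1=s_2$, the hard pairs of Theorem 1 satisfy these hypotheses at $L=\mathcal O(K)$. Fixed and data-dependent convex programs are thus separated by a factor of order $K$ in length.

## III. Mathematical Argument

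By conjugate symmetry it suffices to use the frequencies $\Lambda=\{0,\dots,\lfloor L/2\rfloor\}$. Their number $M$ satisfies $L/2<M\le L$. Put $\mathbb F_\ell=\mathbb R$ if $2\ell\equiv0\pmod L$, and $\mathbb F_\ell=\mathbb C$ otherwise. Every $g\in\prod_{\ell\in\Lambda}\mathbb F_\ell$ is the spectrum of exactly one real filter $h_g$.

Let $\mathcal U=(S^{K-1})^N$ be the set of message directions, with the Euclidean distance of $\mathbb R^{KN}$. Fix the codes and weights $q_\ell\ge0$. We call $u\in\mathcal U$ *certified* if there are vectors $z_{\ell,n}\in\mathbb C\,c_{\ell,n}$ such that
$$\sum_n z_{\ell,n}^{\mathrm T}u_n=1\qquad\text{whenever }q_\ell>0, \tag{3}$$
$$\sum_\ell q_\ell\Big|\sum_n z_{\ell,n}^{\mathrm T}w_n\Big|^2\le1\qquad\text{for all real } w_n\perp u_n \text{ with } \|w_n\|\le1. \tag{4}$$
We call a frequency $\ell$ *faded* at $u$ if
$$|c_{\ell,n}^{\mathrm T}u_n|\le\tfrac16\sqrt{q_\ell}\,\|c_{\ell,n}\|\qquad\text{for all }n.$$

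The proof rests on two deterministic lemmas. The first reduces an arbitrary penalty to a list of weights.

**Lemma 1.** *For every convex $R$ there are a pair $(h,m)$ with the spectrum and energies required in Theorem 1, and weights with*
$$\sum_\ell q_\ell\le\frac1{10},\qquad \sum_\ell q_\ell^2\ge\frac1{400M}, \tag{5}$$
*such that for any codes, recovery of $(h,m)$ implies that $u=(m_n/s_n)_n$ is certified. If $R$ is invariant as in Corollary 1, the same $h$ and $q$ serve for all $m$ with $\|m_n\|=s_n$.*

**Lemma 2.** *Assume (5). If $u$ is certified and $u'\in\mathcal U$ is arbitrary, then*
$$\sum_{\ell\text{ faded at }u'}q_\ell\ \le\ 6\,\|u-u'\|^2 .$$

We first deduce the theorem and then prove the lemmas.

### A. Proof of Theorem 1

Take $(h,m)$ and $q$ from Lemma 1, and put $x_\ell=Kq_\ell/144$.

For a unit vector $a\in\mathbb C^K$, the matrix $\operatorname{Re}(\bar aa^{\mathrm T})$ is positive semidefinite, with trace one and rank at most two. So $|a^{\mathrm T}v|\le\|\Pi v\|$ for all real $v$, where $\Pi$ is some orthogonal projector of rank two. If $v$ is uniform on $S^{K-1}$ and $0\le t\le1$, then
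$$\mathrm P(\|\Pi v\|^2>t)=(1-t)^{(K-2)/2}\le e^{-Kt/4}.$$
Therefore, for any fixed codes and $u'$ uniform on $\mathcal U$,
$$\mathrm P(\ell\text{ is faded at }u')\ge(1-e^{-x_\ell})^N\ge2^{-N}\min(x_\ell,1)^N. \tag{6}$$

*Case (a).* The direction $u$ is certified for the codes $(C_nQ_n)$ exactly when $(Q_nu_n)$ is certified for $(C_n)$. Take independent uniform $Q_n$ and condition on the $C_n$. It then suffices to bound, for fixed codes, the uniform measure $\rho$ of the set $\mathcal G\subset\mathcal U$ of certified directions. This set is semialgebraic, hence measurable, and we may assume $\rho>0$.

The product $\mathcal U$ has Ricci curvature at least $K-2$. Consequently every 1-Lipschitz function $f$ on $\mathcal U$ satisfies [13]
$$\mathrm P\big(\pm(f-\mathrm Ef)\ge t\big)\le e^{-(K-2)t^2/2}\qquad (t\ge0).$$
Apply this to $f=\operatorname{dist}(\cdot,\mathcal G)$, which vanishes on $\mathcal G$. We obtain $(\mathrm Ef)^2\le2\log(1/\rho)/(K-2)$ and $\operatorname{Var}f\le4/(K-2)$. Averaging Lemma 2 over $u'$ and using (6) gives
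$$\sum_\ell q_\ell(1-e^{-x_\ell})^N\le6\,\mathrm Ef^2\le\frac{24\log(1/\rho)+48}{K}.$$
It follows that
$$\rho\le\exp\Big(2-4^{-N}\sum_\ell\min(x_\ell^{\,j},x_\ell)\Big), \tag{7}$$
with $j=N+1$.

*Case (b).* Now let $\rho$ be the probability that $u$ is certified. By Lemma 2 with $u'=u$, no frequency of positive weight can be faded at a certified $u$.

For Gaussian codes, the vectors $c_{\ell,n}$ with $\ell\in\Lambda$ and $n\in[N]$ are independent, and each has a law invariant under real rotations. The fading events at $u$ are thus independent, and they obey (6). Hence
$$\rho\le\prod_\ell\big(1-(1-e^{-x_\ell})^N\big).$$
Each factor is at most $\exp(-4^{-N}\min(x_\ell^N,x_\ell))$. For $x_\ell\le2^N$, this follows from the second inequality in (6). For $x_\ell>2^N$, the factor is at most $Ne^{-x_\ell}\le e^{-x_\ell/2}$. So (7) holds with $j=N$.

*Both cases.* Let $\theta=K/(2880\sqrt2\,M)$, so that $\theta\le1$. By (5), $\sum_\ell x_\ell^2\ge2M\theta^2$. There are two possibilities.

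- The terms with $x_\ell\le1$ contribute at least $M\theta^2$. Then Hölder's inequality gives $\sum_{x_\ell\le1}x_\ell^j\ge M\theta^j$.
- The other terms contribute at least $M\theta^2$. Then $\sum_{x_\ell>1}x_\ell\ge\sqrt{M\theta^2}\ge\sqrt{M\theta^j}$.

With $E=M(\theta/16)^j$, either possibility yields
$$4^{-N}\sum_\ell\min(x_\ell^j,x_\ell)\ge\min(E,\sqrt E)\ge\sqrt E-1 .$$
Since $M\le L$, we have $E\ge L(\gamma K/L)^j$. As $e^3<21$, (7) gives $\rho\le\Delta_j(L,K)$. ∎

### B. Proof of Lemma 1

*The hard pair.* Let $\tau=\frac14-\frac1{8\sqrt M}$, and for $0\le t\le\tau$ define
$$\psi(t)=\frac1{8M(1-4t)},\qquad p(t)=\psi'(t)=\frac1{2M(1-4t)^2}.$$
Then
$$p(0)=\frac1{2M},\qquad p(\tau)=2,\qquad p'=8p\sqrt{2Mp}. \tag{8}$$
Call $g$ *admissible* if $\log|g_\ell|\in[0,\tau]$ for all $\ell$, and write $\Psi(g)=\sum_\ell\psi(\log|g_\ell|)$. Consider
$$\mathcal S=\big\{e^{-\Psi(g)}h_gv^{\mathrm T}:\ g\text{ admissible},\ \|v_n\|=s_n\text{ for all }n\big\}.$$
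This set is compact and symmetric. It spans $\mathbb R^{L\times KN}$, because the phase of each $g_\ell$ and the direction of each $v_n$ can be changed separately. So $B=\operatorname{conv}\mathcal S$ contains $0$ in its interior.

A real-valued convex function is continuous, so $R$ attains its maximum over $\mathcal S$ at some point
$$X_0=hm^{\mathrm T},\qquad h=e^{-\Psi(g)}h_g.$$
This is our pair. It does not depend on the codes, and its spectrum is as required because $\tau<1/4$. If $R$ is invariant, every $m$ with the given energies yields a maximizer with this same $h$.

Put
$$t_\ell=\log|g_\ell|,\qquad p_\ell=p(t_\ell),\qquad J=\{\ell:t_\ell>0\}.$$
The weights will depend only on these numbers.

*A supporting functional.* Suppose that (1) recovers $(h,m)$. Since $R\le R(X_0)$ on $B$, the affine space $X_0+\ker\mathcal A$ meets $B$ only at $X_0$. It has positive dimension, so it misses the interior of $B$. By separation, there is a nonzero linear functional $\varphi$ that vanishes on $\ker\mathcal A$ and is maximized over $B$ at $X_0$. Necessarily $\varphi(X_0)>0$, and we normalize so that $\varphi(h_gm^{\mathrm T})=1$.

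Because $\varphi$ factors through $\mathcal A$, there are vectors $\zeta_\ell=(\zeta_{\ell,n})_n$ with $\zeta_{\ell,n}\in\mathbb F_\ell\,c_{\ell,n}$ such that
$$\varphi(h_{g'}v^{\mathrm T})=\operatorname{Re}\sum_\ell\frac{g'_\ell}{g_\ell}\,\zeta_\ell^{\mathrm T}v\ \le\ e^{\Psi(g')-\Psi(g)} \tag{9}$$
for all admissible $g'$ and all $v$ with $\|v_n\|=s_n$. Equality holds at $(g',v)=(g,m)$. We now differentiate at this point of contact, as one does with test functions for viscosity solutions.

*First order.* Let $d_\ell=\zeta_\ell^{\mathrm T}m$. Varying only the phases of $g'$ gives
$$\sum_\ell|d_\ell|\le1=\operatorname{Re}\sum_\ell d_\ell.$$
Hence the $d_\ell$ are real and nonnegative, with sum one. Varying only $|g'_\ell|$ gives $d_\ell\le p_\ell$ if $t_\ell<\tau$, and $d_\ell\ge p_\ell$ if $t_\ell>0$.

Since $p(\tau)=2$, no $t_\ell$ equals $\tau$. Thus $d_\ell=p_\ell$ on $J$ and $d_\ell\le1/(2M)$ off $J$, which implies
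$$\tfrac12\le\sum_{\ell\in J}p_\ell\le1. \tag{10}$$
Condition (10) involves only $g$. If it fails, recovery is impossible for all codes, and the lemma holds with $q_\ell=1/(10M)$. Otherwise define
$$q_\ell=\tfrac1{10}\sqrt{p_\ell/(2M)}\quad(\ell\in J),\qquad q_\ell=0\quad(\ell\notin J).$$
Then (5) follows from (10) and Cauchy–Schwarz.

*Second order.* Take real $w_n\perp m_n$ with $\|w_n\|=s_n$, and numbers $\beta_\ell\in\mathbb F_\ell$ that vanish off $J$. For small real $\sigma$, we may insert
$$g'_\ell=g_\ell e^{\sigma\beta_\ell},\qquad v=m\cos\sigma+w\sin\sigma$$
into (9). The two sides agree at $\sigma=0$, so their second derivatives there are ordered:
$$2\operatorname{Re}\sum_J\beta_\ell\zeta_\ell^{\mathrm T}w-1+\sum_Jp_\ell\operatorname{Re}(\beta_\ell^2)\le\sum_Jp'(t_\ell)(\operatorname{Re}\beta_\ell)^2+\Big(\sum_Jp_\ell\operatorname{Re}\beta_\ell\Big)^2.$$
By (10), the last term is at most $\sum_Jp_\ell|\beta_\ell|^2$. By (8) and $2Mp_\ell\ge1$,
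$$p'(t_\ell)+2p_\ell\le10p_\ell\sqrt{2Mp_\ell}=p_\ell^2/q_\ell.$$
Therefore
$$2\operatorname{Re}\sum_J\beta_\ell\zeta_\ell^{\mathrm T}w\le1+\sum_J\frac{p_\ell^2}{q_\ell}|\beta_\ell|^2.$$
The choice $\beta_\ell=q_\ell p_\ell^{-2}\,\overline{\zeta_\ell^{\mathrm T}w}$ lies in $\mathbb F_\ell$, and it gives
$$\sum_Jq_\ell\,|\zeta_\ell^{\mathrm T}w/p_\ell|^2\le1.$$
By convexity, this extends to $\|w_n\|\le s_n$. The vectors $z_{\ell,n}=s_n\zeta_{\ell,n}/p_\ell$ now satisfy (3) and (4). ∎

### C. Proof of Lemma 2

Let $D=\max_n\|u_n-u'_n\|$. We show that the faded frequencies have total weight at most $6D^2$. If $D>1/2$, this follows from (5), so assume $D\le1/2$.

Let $P_n$ be the projector onto $u_n^\perp$, and write
$$u'_n=\alpha_nu_n+w_n,\qquad w_n=P_nu'_n.$$
Then $\alpha_n\ge7/8$ and $\|w_n\|\le D$.

Fix a frequency $\ell$ with $q_\ell>0$ that is faded at $u'$. Test (4) with the normalized real parts of the vectors $P_nz_{\ell,n}$, and then with their normalized imaginary parts. Keeping only the term $\ell$, we get
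$$\sum_n\|P_nz_{\ell,n}\|\le2q_\ell^{-1/2}.$$
Fading means that $|z_{\ell,n}^{\mathrm T}u'_n|\le\frac16\sqrt{q_\ell}\,\|z_{\ell,n}\|$ for all $n$. Hence
$$|z_{\ell,n}^{\mathrm T}u_n|\le\big(\tfrac16\sqrt{q_\ell}+D\big)\|z_{\ell,n}\|\le\tfrac35\|z_{\ell,n}\|,$$
so that $\|P_nz_{\ell,n}\|\ge\frac45\|z_{\ell,n}\|$. Combining these estimates,
$$\Big|\sum_n\frac{z_{\ell,n}^{\mathrm T}u'_n}{\alpha_n}\Big|\le\frac87\cdot\frac{\sqrt{q_\ell}}6\cdot\frac54\cdot\frac2{\sqrt{q_\ell}}=\frac{10}{21}.$$
Since $u_n=(u'_n-w_n)/\alpha_n$, condition (3) forces
$$\Big|\sum_nz_{\ell,n}^{\mathrm T}w_n/\alpha_n\Big|>\frac12.$$

The vectors $w_n/\alpha_n$ do not depend on $\ell$, and they have norm at most $8D/7$. Applying (4) to them, by homogeneity,
$$\frac14\sum_{\ell\text{ faded at }u'}q_\ell\le\Big(\frac{8D}7\Big)^2\le\frac32D^2. \qquad ∎$$

### D. Proofs of the corollaries

In case (a) we bounded the measure of $\mathcal G$ for arbitrary fixed codes. Together with the last sentence of Lemma 1, this proves Corollary 1.

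For Corollary 2, restrict (1) to matrices supported on the first $N'$ blocks and on the frequencies $0,\pm1,\dots,\pm\lfloor L'/2\rfloor$. A unique minimizer that lies in this subspace is also the unique minimizer of the restricted program. The argument above applies in the subspace, with $M=\lfloor L'/2\rfloor+1$ and equal $s_n$. The resulting pair has $\mu_h^2\le e^{1/2}L/M\le4L/L'$ and $\mu_m^2=N/N'$. ∎

## IV. Prefiltering the Outputs

We now prove Theorem 2. The prefilter reduces the weight of the frequencies at which both inputs fade. Weighted nuclear norms are familiar from matrix completion with nonuniform sampling [14]. Here the weights are read off the outputs.

Normalize $\|h\|=\|m\|=1$, so that $\|m_n\|^2\ge1/5$. Sums in this section run over the set $\Lambda'$ of frequencies with $\mathbb F_\ell=\mathbb C$, where the $c_{\ell,n}$ are independent standard complex Gaussian vectors. Let
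$$b_{\ell,n}=c_{\ell,n}^{\mathrm T}m_n,\qquad \pi_\ell=\frac{|\hat h(\ell)|^4}{\sum_k|\hat h(k)|^4},\qquad Z^2=\sum_\ell\pi_\ell\|b_\ell\|^2 .$$
The two real frequencies carry energy at most $2\mu_h^2/L\le1/2$. So $\sum_k|\hat h(k)|^2\ge1/4$, and Cauchy–Schwarz gives
$$\max_\ell\pi_\ell\le8\mu_h^4/L.$$

Let $\phi_\ell$ be the phase of $\hat h(\ell)$. The unit vector $f=\omega*h/\|\omega*h\|$ vanishes at the real frequencies, and on $\Lambda'$ it has spectrum
$$\hat f(\ell)=\frac{\phi_\ell\sqrt{\pi_\ell}\,\|b_\ell\|}{\sqrt2\,Z}.$$
Up to a positive factor, the prefiltered data are $\mathcal A(fm^{\mathrm T})$.

Let $T=\{fv^{\mathrm T}+km^{\mathrm T}\}$ be the tangent space at $fm^{\mathrm T}$. By the standard optimality criterion [15], $fm^{\mathrm T}$ is the unique minimizer if $\mathcal A$ is injective on $T$ and some $Y\perp\ker\mathcal A$ satisfies
$$Ym=f,\qquad Y^{\mathrm T}f=m,\qquad \|Yv\|<1\ \text{ for all unit } v\perp m. \tag{11}$$

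*Two linear forms.* For $v=(v_1,v_2)\in\mathbb R^{2K}$, define
$$\xi_\ell(v)=\frac{\bar b_{\ell,1}c_{\ell,1}^{\mathrm T}v_1+\bar b_{\ell,2}c_{\ell,2}^{\mathrm T}v_2}{\|b_\ell\|},\qquad \eta_\ell(v)=\frac{b_{\ell,2}c_{\ell,1}^{\mathrm T}v_1-b_{\ell,1}c_{\ell,2}^{\mathrm T}v_2}{\|b_\ell\|}.$$
The second is the residual of the classical cross-relation between two outputs [16]. We have $\xi_\ell(m)=\|b_\ell\|$, $\eta_\ell(m)=0$, and
$$|\xi_\ell(v)|^2+|\eta_\ell(v)|^2=|c_{\ell,1}^{\mathrm T}v_1|^2+|c_{\ell,2}^{\mathrm T}v_2|^2. \tag{12}$$

Fix a unit vector $v\perp m$. Then $\mathrm E\big[\|b_\ell\|\xi_\ell(v)\big]=m^{\mathrm T}v=0$. Since $m_2^{\mathrm T}v_2=-m_1^{\mathrm T}v_1$,
$$\mathrm E\big[\|b_\ell\|^2|\eta_\ell(v)|^2\big]=\|m_2\|^2\|v_1\|^2+\|m_1\|^2\|v_2\|^2+2(m_1^{\mathrm T}v_1)^2\ge\tfrac15.$$
The quantity $\|b_\ell\|\eta_\ell(v)$ is a quadratic polynomial in Gaussians, so its first and second moments are comparable. Thus
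$$\mathrm E\big[\|b_\ell\||\eta_\ell(v)|\big]\ge\kappa$$
for an absolute constant $\kappa\in(0,1)$. As $\mathrm E\|b_\ell\|^2=1$, Cauchy–Schwarz gives $\mathrm E|\eta_\ell(v)|^2\ge\kappa^2$. By (12), $\mathrm E|\xi_\ell(v)|^2\le1-\kappa^2$.

*Uniform estimates.* Let $\varepsilon>0$ be a small absolute constant. We claim that, with the probability stated in the theorem, $|Z^2-1|\le\varepsilon$ and every unit $v\perp m$ satisfies
$$\Big|\operatorname{Re}\sum\pi_\ell\|b_\ell\|\xi_\ell(v)\Big|\le\varepsilon,\qquad \sum\pi_\ell|\xi_\ell(v)|^2\le1-\frac{\kappa^2}2, \tag{13}$$
$$\sum\pi_\ell|\eta_\ell(v)|^2\le2,\qquad \sum\pi_\ell\|b_\ell\||\eta_\ell(v)|\ge\frac\kappa2. \tag{14}$$

By (12), each of these sums is a $\pi$-weighted average of independent variables with bounded subexponential norm. For fixed $v$, Bernstein's inequality [17] bounds the probability of a deviation larger than $\varepsilon/2$ by $2\exp(-c'\varepsilon^2/\max_\ell\pi_\ell)$. Take a union bound over an $\varepsilon$-net of the unit sphere of $m^\perp$ with at most $(3/\varepsilon)^{2K}$ points. This is affordable because $L\ge C\mu_h^4K$.

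The first three bounds concern a linear form and two positive semidefinite forms, so they extend from the net to the sphere. The last sum is a seminorm in $v$, bounded by $\sqrt2Z\|v\|$, so its lower bound extends too. This proves the claim.

*The certificate.* Consider the functionals
$$v\mapsto\operatorname{Re}\sum\pi_\ell\|b_\ell\|\,\delta_\ell\,\eta_\ell(v),\qquad \delta_\ell\in\mathbb C,\quad|\delta_\ell|\le1,$$
on $m^\perp$. They form a compact convex set whose support function is the last sum in (14). This set therefore contains the ball of radius $\kappa/2$. (This is the duality behind Kashin representations [18].) By (13), we can choose $\delta$ with $\|\delta\|_\infty\le2\varepsilon/\kappa$ such that
$$\operatorname{Re}\sum\pi_\ell\|b_\ell\|\big(\xi_\ell(v)+\delta_\ell\eta_\ell(v)\big)=0\qquad\text{for all }v\perp m. \tag{15}$$

Define a real matrix $Y$ by
$$\widehat{Yv}(\ell)=\frac{\phi_\ell\sqrt{\pi_\ell}}{\sqrt2\,Z}\ \overline{\xi_\ell(v)+\delta_\ell\eta_\ell(v)}\qquad(\ell\in\Lambda'),$$
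with zeros at the real frequencies. Each $\hat Y_{\ell,n}$ is a multiple of $\bar c_{\ell,n}$, so $Y\perp\ker\mathcal A$. By construction $Ym=f$. Equation (15) says that $f^{\mathrm T}Yv=0$ for $v\perp m$, hence $Y^{\mathrm T}f=m$. For unit $v\perp m$,
$$\|Yv\|\le\frac{\sqrt{1-\kappa^2/2}+2\sqrt2\,\varepsilon/\kappa}{\sqrt{1-\varepsilon}}<1$$
once $\varepsilon$ is small enough. This proves (11).

*Injectivity.* Suppose that $\mathcal A(fv^{\mathrm T}+km^{\mathrm T})=0$, where we may take $v\perp m$. Eliminating $\hat k(\ell)$ between the two equations at frequency $\ell$ gives $\hat f(\ell)\eta_\ell(v)=0$. So $v=0$ by (14). Almost surely $c_{\ell,1}^{\mathrm T}m_1\ne0$ at every frequency, real ones included, so $k=0$ as well.

The minimizer thus gives $m$ up to scale, and $h$ follows from $\hat y_1(\ell)=\sqrt L\,\hat h(\ell)\,c_{\ell,1}^{\mathrm T}m_1$. ∎

## V. Conclusion

For exact recovery of all incoherent pairs, the logarithms in [1] cannot all be removed by changing the convex penalty or redesigning the subspaces. With a fixed penalty and rotation invariant codes, the number of inputs must obey (2). With Gaussian codes, one data-dependent prefilter brings this number down to two at linear length, for bounded filter coherence and comparable input energies.

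The hard pair in Theorem 1 depends on the penalty, and the theorem does not address approximate recovery. We have not shown that its exponents are attained. It also remains open whether some code achieves the gain of one input over Gaussian codes that the two bounds leave room for.
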